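# Trading Secret Bits for Noise in Differential Privacy Between Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PRIDE method of Heinze-Deml, McWilliams and Meinshausen, a party holding $\tau$ features of $n$ individuals releases an $m$-dimensional random projection of them, with added Gaussian noise. The noise is calibrated as if the projection were public, although no other party needs to see it. We determine how much noise a secret projection can save.

On well-conditioned standardized data, lowering the noise from $\sigma_0$ to $\sigma$ without weakening the privacy curve takes asymptotically
$$\frac12\log_2\frac{1+\tau/(m\sigma^2)}{1+\tau/(m\sigma_0^2)}$$
secret bits per released number. The lower bound holds for every nearly isotropic projection with bounded rows, and an explicit projection attains it. When the signal dominates the noise, each bit per number halves the noise. In particular, hiding the Hadamard transform used by PRIDE saves nothing asymptotically. The same holds for every such projection computed by a linear circuit with $T$ gates, where $T\log T=o(nm)$.

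## 1. Introduction

When the features of a dataset belong to different owners, each owner needs some information about the others' features in order to adjust for them. PRIDE (Heinze-Deml et al., 2017) supplies this information in one round. Each party multiplies its block by a subsampled randomized Hadamard transform (SRHT), adds Gaussian noise and sends the result to the others. The noise makes single attribute values differentially private. It also acts as an unwanted ridge penalty that grows with the projection dimension.

The privacy theorem of PRIDE, adapted from Kenthapadi et al. (2013), remains true if the projection is published. The receivers never use the projection, so it can be hidden at no cost. Hiding it could matter a great deal, because a secret dense Gaussian projection protects well-conditioned data with no added noise (Blocki et al., 2012). How far can PRIDE's noise be reduced by hiding the SRHT, or by replacing it with another secret projection?

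**Summary of contributions.** In §2 we describe projections with a limited amount of secrecy. In §3 we construct one whose only secret is a key of prescribed length. In §4 we prove the following.

§4.1 **Lower bounds**: a limit on the privacy of a secret projection in terms of its key length or circuit size.

§4.2 **Privacy**: a guarantee for the projection of §3.

§4.3 **Exact trade-off**: the two bounds agree asymptotically, including the constant, at every key length.

In §5 we apply these results to the SRHT, to other fast transforms and to the estimation error of PRIDE. Earlier work is compared in §6.

## 2. Problem setting

The parties randomize independently, so we study one party's message. Its block is $X\in\mathbb R^{n\times\tau}$, with columns $x_j$. We write $m\le\tau$ for the projection dimension, called $\tau_{subs}$ in PRIDE. Logarithms are natural unless marked, and $C$ denotes absolute constants.

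A *sketch* is a random pair $(Q,\Pi)$, independent of the data. The variable $Q$ is arbitrary and is published. The matrix $\Pi\in\mathbb R^{\tau\times m}$ has rows $\pi_j^\top$ with $\|\pi_j\|\le2$. The party sends $(Q,Z)$, where
$$Z=X\Pi+\sigma G \tag{1}$$
and $G$ has independent $\mathcal N(0,1)$ entries. We write $P_X$ for the law of this message.

The *defect* $\eta$ of a sketch is defined by
$$\eta^2=\frac1m\,\mathbb E\Big\|\frac m\tau\Pi^\top\Pi-I_m\Big\|_F^2 .$$
A small defect fixes the scale of $\Pi$ and ensures that all $m$ dimensions are used. Some such condition is needed, since $\Pi=0$ is perfectly private.

A sketch *has a $b$-bit key* if, given $Q$, the matrix $\Pi$ takes at most $2^b$ values. The key is the secret that must be stored to apply the same projection to new individuals. The noise $G$ does not count toward it.

A sketch *has $T$ gates* if $y\mapsto\Pi^\top y$ can always be computed in $T$ steps, each forming a real linear combination of two inputs or earlier results. Both the wiring and the real coefficients may be secret.

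**Example sketches.**

(**A**) For $\tau$ a power of two, the SRHT consists of $m$ distinct random columns of the $\pm1$ Walsh–Hadamard matrix, with random row signs, divided by $\sqrt m$. It has unit rows, $\eta=0$ and $O(\tau\log\tau)$ gates. If it is published, then $b=0$.

(**B**) If the SRHT is hidden entirely, it has a key of $\tau+m\log_2\tau$ bits.

Two designs are *neighbors* if they differ in one entry by at most $\theta$. This is the consequence of bounded column ranges that PRIDE's guarantee uses. We consider the well-conditioned designs
$$\mathcal X_\zeta=\Big\{X:\ \max_j\|x_j\|\le(1+\zeta)\sqrt n,\quad d_{\min}(X)\ge(1-\zeta)\sqrt\tau\Big\},$$
where $d_{\min}$ is the $n$th singular value. The column bound takes the place of standardization. We do not center the columns, since that would exclude rank $n$.

Three quantities occur throughout:
$$\mu=\frac\theta\sigma,\qquad \gamma=\frac{m\sigma^2}{\tau},\qquad \Psi(\gamma,R)=(1+\gamma)4^{-R}-\gamma .$$
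Here $\mu$ measures the leakage of a public projection with unit rows, and $\gamma$ is the noise-to-signal ratio of $Z$.

## 3. The keyed sketch

The construction mixes a public SRHT with one matrix from a public list. The key selects the matrix.

---

**Algorithm 1** Keyed sketch

**Input:** $X$ with $\tau$ a power of two, $m$, $\sigma$, $\zeta$, a rate $R\ge0$, a failure probability $\nu$

1. Set $\alpha=\min\{1,\gamma(4^R-1)\}$, $b=\lceil(R+5\zeta)nm\rceil$ and $\tau'=\min\{\tau,\lceil C\zeta^{-2}(n+m)\log^2(\tau/\nu)\rceil\}$.
2. Independently draw and publish SRHTs $\Pi_0\in\mathbb R^{\tau\times m}$ and $\Pi_1\in\mathbb R^{\tau\times\tau'}$, and uniform matrices $U,V\in[0,1)^{\tau'\times m}$.
3. Draw a secret uniform key $\kappa\in\{1,\dots,2^b\}$. Compute, entry by entry, $\Gamma_\kappa=m^{-1/2}\,\Phi^{-1}(U+\kappa V \bmod 1)$.
4. Set $\Pi=\sqrt{1-\alpha}\,\Pi_0+\sqrt\alpha\,\Pi_1\Gamma_\kappa$. If a row has norm above 2, use $\Pi=\Pi_0$ instead.

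**Output:** $Z=X\Pi+\sigma G$.

---

In **Step 3**, $\Phi$ is the standard normal distribution function. For $\kappa\ne\kappa'$, the matrix $(\kappa-\kappa')V\bmod1$ is uniform and independent of $U+\kappa V\bmod1$. Hence the $\Gamma_\kappa$ are pairwise independent, and each has independent $\mathcal N(0,1/m)$ entries.

In **Step 4**, a fraction $\alpha$ of the signal energy is scrambled by the key. We will show that this part is indistinguishable from additional Gaussian noise. The transform $\Pi_1$ only serves to reduce the number of gates.

The remaining steps of PRIDE are unchanged.

## 4. Analysis

Write $\mathsf H_\epsilon(P'\|P)=\sup_A\{P'(A)-e^\epsilon P(A)\}$.

**Definition 1 (privacy curve)** *For $\epsilon\ge0$, let $\delta(\epsilon)$ be the supremum of $\mathsf H_\epsilon(P_{X'}\|P_X)$ over neighbors $X,X'\in\mathcal X_\zeta$. This is the least $\delta$ for which the message is $(\epsilon,\delta)$-differentially private on $\mathcal X_\zeta$.*

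For two Gaussians with equal covariance and Mahalanobis distance $\mu$, the value of $\mathsf H_\epsilon$ is
$$\delta_{\mathcal N}(\epsilon,\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu)$$
(Balle and Wang, 2018). It is continuous and increasing in $\mu$, with $\delta_{\mathcal N}(\epsilon,0)=0$. This is the privacy curve of PRIDE with a published SRHT.

Revealing $\Pi$ can only increase a divergence. Thus every sketch satisfies, for $X'=X+ve_j^\top$,
$$\mathrm{KL}(P_{X'}\|P_X)\le 2\|v\|^2/\sigma^2,\qquad \mathsf H_\epsilon(P_{X'}\|P_X)\le\delta_{\mathcal N}(\epsilon,2\|v\|/\sigma). \tag{2}$$

**Assumption 1** *The dimensions satisfy*
$$6\max\Big\{\sqrt{n/\tau},\ \theta/\sqrt n,\ \sqrt{\log(\tau)/n}\Big\}\le\zeta\le\tfrac14 .$$

### 4.1 Lower bounds for secret projections

Define the *information rate* of a sketch as
$$R_\Pi=\frac{I(\Pi;Z\mid X,Q)}{nm\log2},$$
where $X$ has independent $\mathcal N(0,1)$ entries. Lemma 8 shows that
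$$R_\Pi\le\frac b{nm}\quad\text{for a $b$-bit key},\qquad R_\Pi\le\frac{CT\log T}{nm}\quad\text{for $T\ge\max\{2,n,\tau,1/\sigma\}$ gates}. \tag{3}$$

**Theorem 1 (lower bound at every rate)** *Under Assumption 1, every sketch with $R_\Pi\le R$ has neighbors $X,X'\in\mathcal X_\zeta$ such that*
$$\mathrm{KL}(P_{X'}\|P_X)\ \ge\ \frac{\mu^2}{2}\Big[\Psi(\gamma,R)-\eta-C(1+\mu^2)\zeta\Big].$$
*Their entries lie in an interval of length $\theta+6\sqrt{\log\tau}$.*

When the rate is small, we can also bound each point of the privacy curve separately. This does not need Assumption 1.

**Theorem 2 (short keys)** *Let $X$ be standard Gaussian, let $J$ be uniform on $\{1,\dots,\tau\}$, and put $X'=X+\theta e_1e_J^\top$. For every sketch with $R_\Pi\le R$ and every $\epsilon\ge0$,*
$$\mathbb E\,\mathsf H_\epsilon(P_{X'}\|P_X)\ \ge\ \mathbb E\,\delta_{\mathcal N}(\epsilon,\mu\|\pi_J\|)-C\mu e^{\epsilon+3\mu^2}\sqrt{(1+\gamma)R+\eta+1/n}.$$

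The first term on the right is the value obtained when $\Pi$ is published.

*Proof strategy.* (See §A.2–A.4.) Consider an adversary who knows $X$ and estimates $G$ from the message. Stam's inequality shows that the estimate captures a fraction $q\ge4^{-R}$ of the noise energy. Detecting a changed entry, however, requires estimating $G\Pi^\top$, which also involves the secret.

We connect these two tasks through a rotation of the pair $(X,G)$ that preserves its law. For $\eta=0$, it shows that the recoverable fraction of $G\Pi^\top$ is exactly $(1+\gamma)q-\gamma$. The adversary never has to identify $\Pi$. We then turn the estimate of $G\Pi^\top$ into a test between neighbors. $\square$

### 4.2 Privacy guarantee of the keyed sketch

**Theorem 3** *Suppose Assumption 1 holds, $8\mu\zeta\le1$ and $\tau e^{-m/4}\le\nu<1$. Put*
$$\mu_1^2=(1-\zeta)^{-3}\mu^2\max\{\Psi(\gamma,R),0\},\qquad \epsilon_1=8\mu\zeta\log(2/\nu).$$
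*Then Algorithm 1 satisfies, for every $\epsilon\ge0$,*
$$\delta(\epsilon+\epsilon_1)\le\delta_{\mathcal N}(\epsilon,\mu_1)+10e^{\epsilon+\epsilon_1}\nu .$$
*It has a key of $\lceil(R+5\zeta)nm\rceil$ bits, defect $\eta\le3(\zeta+\sqrt{m/\tau})$, and $O(\tau\log\tau+\tau'm)$ gates.*

*Proof strategy.* (See §A.5.) The key rate slightly exceeds the capacity of the Gaussian channel from $\Gamma_\kappa$ to $Z$. By soft covering, the message is close in total variation to one made with a fresh, fully secret Gaussian matrix. That message is Gaussian. Between neighbors its mean moves by Mahalanobis distance at most $\mu_1$, and its covariance hardly changes. $\square$

### 4.3 The exact trade-off

**Theorem 4** *Fix $\mu>0$, $\mu_0\ge0$ and $R\ge0$. Consider a sequence of problems satisfying Assumption 1, with $\tau$ a power of two, $\theta/\sigma=\mu$, and*
$$\zeta\to0,\qquad m/\tau\to0,\qquad m/\log\tau\to\infty,\qquad \gamma\to\bar\gamma\in[0,\infty).$$
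*There are sketches with $\eta\to0$, $\limsup b/(nm)\le R$ and*
$$\limsup\delta(\epsilon)\le\delta_{\mathcal N}(\epsilon,\mu_0)\quad\text{for every }\epsilon\ge0$$
*if and only if*
$$\mu_0^2\ \ge\ \mu^2\big[(1+\bar\gamma)4^{-R}-\bar\gamma\big]. \tag{4}$$

**Discussion.** Let the target be PRIDE's privacy curve at noise $\sigma_0$. Thus $\mu_0=\theta/\sigma_0$, and we write $\bar\gamma_0$ for the limit of $m\sigma_0^2/\tau$. If $\bar\gamma>0$, condition (4) reads
$$R\ \ge\ \tfrac12\log_2(1+1/\bar\gamma)-\tfrac12\log_2(1+1/\bar\gamma_0). \tag{5}$$
The right side is the increase in Gaussian channel capacity caused by lowering the noise. Every bit of that increase costs one secret bit.

There are two notable cases. **(i)** If $\bar\gamma=0$, condition (4) is $\sigma\ge2^{-R}\sigma_0$. **(ii)** However large $\bar\gamma_0$ is, one bit per released number permits $\bar\gamma\le1/3$.

For a concrete regime, take $\tau\asymp n^{3/2}$ and $\theta\asymp\log n$. Then $m\asymp n\log n$ gives $\bar\gamma=0$, while $m\asymp\tau/\log^2n$ gives $\bar\gamma>0$. Whenever $\theta^2\gg\log\tau$, as here, the hard designs have range $(1+o(1))\theta$. It then makes no difference whether $\theta$ bounds the change or the range.

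The proof of Theorem 3 allows a column to change by any vector of norm at most $\theta$. After transposition, this is the neighbor relation of Blocki et al. (2012), so Theorem 4 holds for that relation too.

## 5. Consequences for PRIDE

### 5.1 Hiding the SRHT

For the SRHT we obtain a sharp statement under the range condition alone, for every projection dimension.

**Corollary 5** *Fix $\theta,\sigma>0$ and $\epsilon\ge0$. Let $n\to\infty$ with $\log^3\tau=o(n)$, and let $1\le m\le\tau$ be arbitrary. For the entirely hidden SRHT,*
$$\sup\mathsf H_\epsilon(P_{X'}\|P_X)\ \longrightarrow\ \delta_{\mathcal N}(\epsilon,\theta/\sigma),$$
*where the supremum is over all neighbors whose entries lie in a common interval of length $\theta$.*

PRIDE's sufficient condition on $\sigma$ can be replaced by the exact calibration of the Gaussian mechanism. Corollary 5 shows that, asymptotically, no further improvement is possible.

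### 5.2 Other fast transforms

**Corollary 6** *Suppose Assumption 1 holds, $n\to\infty$, $\mu$ is fixed and $\gamma$ is bounded. Consider sketches with $\eta\to0$ and with $\|\pi_J\|\to1$ in probability for uniform $J$. If they have $T\ge\max\{\tau,1/\sigma\}$ gates and $T\log T=o(nm)$, then*
$$\liminf\delta(\epsilon)\ge\delta_{\mathcal N}(\epsilon,\mu)\qquad\text{for every }\epsilon\ge0.$$

Thus transforms with $\tau\operatorname{polylog}\tau$ gates gain nothing from secrecy once $nm\ge\tau^{1+c}$, even on well-conditioned data.

The threshold $nm$ is sharp up to logarithmic factors when $m\le n\operatorname{polylog}\tau$. This includes the choice $m\asymp n\log n$ suggested by PRIDE's error bound. Indeed, enlarge $\zeta$ to $1/\log\tau$ if it is smaller, and take $\nu\ge1/\tau$. Algorithm 1 then attains (4) with $(\tau+nm)\operatorname{polylog}\tau$ gates.

### 5.3 Estimation error

For ridge regression with $K$ parties, the optimal coefficients and PRIDE's estimates are
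$$\beta_k^*=X_k^\top\Big(\sum_lX_lX_l^\top+n\lambda I\Big)^{-1}Y,\qquad \widehat\beta_k=X_k^\top\Big(X_kX_k^\top+\sum_{l\ne k}Z_lZ_l^\top+n\lambda I\Big)^{-1}Y .$$

**Proposition 7** *Fix $K$. Let the blocks be independent standard Gaussian matrices, and let $Y\ne0$ be deterministic. If $n/m\to0$, $\eta\to0$, $\gamma\to\bar\gamma<\infty$ and $n\lambda/\tau\to\bar\lambda<\infty$, then in probability*
$$\frac{\|\widehat\beta-\beta^*\|}{\|\beta^*\|}\ \longrightarrow\ \frac{(K-1)\bar\gamma}{K+\bar\lambda+(K-1)\bar\gamma}.$$

The limit depends on the sketch only through $\bar\gamma$. In the regime of Theorem 4, its least value at key rate $R$ and at the privacy of PRIDE with ratio $\bar\gamma_0>0$ is therefore obtained at
$$\bar\gamma=\big[4^R(1+1/\bar\gamma_0)-1\big]^{-1}.$$
This concerns PRIDE's own estimator. The receivers could subtract the mean of the noise kernel, but the fluctuations of $ZZ^\top$ would still carry a factor $1+\gamma$ (see §A.7).

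## 6. Related work

**Public projections.** Kenthapadi et al. (2013) and Heinze-Deml et al. (2017) calibrate noise to the row norms of the projection. Das and Dasgupta (2025) prove lower bounds for sparse regression sketches whose seed is public. A public seed corresponds to $R=0$ here.

**Secret projections.** Zhou et al. (2007) bound the mutual information leaked by a secret Gaussian projection. Blocki et al. (2012) prove differential privacy under a singular value condition and ask about other transforms. Sheffet (2019) and Lev et al. (2025) sharpen the Gaussian analysis. These results use a fully secret dense matrix.

Lev et al. (2026) obtain a faster mechanism by applying a Gaussian sketch after a fast one. We use the same device in the product $\Pi_1\Gamma_\kappa$. Upadhyay (2014) gives counterexamples for several particular transforms used without noise, and proposes a fast transform intended to be private without noise. Adding noise cannot weaken privacy, so Corollary 6 excludes any noiseless guarantee in its regime.

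To our knowledge, no earlier result gives the trade-off between secrecy and noise, or a lower bound on the noise in terms of circuit size.

**Secrecy and randomness.** Measuring secrecy by key length goes back to Shannon (1949). Formula (5) has the form of the Gaussian wiretap capacity (Leung-Yan-Cheong and Hellman, 1978), although our encoder must be linear and protects one entry against an adversary who knows all the others. Soft covering is due to Wyner (1975) and Han and Verdú (1993), and we use the second moment proof of Hayashi (2006). Canonne et al. (2025) study the total randomness needed to answer counting queries privately. In our problem the additive noise uses free randomness.

## 7. Conclusions and further work

We have determined the asymptotic trade-off between key length, noise and privacy for nearly isotropic linear sketches of well-conditioned data. PRIDE's Gaussian calibration cannot be improved by hiding its projection. A constant factor saving needs a key proportional to the size of the whole message, and Algorithm 1 uses such a key optimally.

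Three questions remain. First, Theorem 4 compares entire privacy curves. For a single pair $(\epsilon,\delta)$, our lower bound is exact only when the rate tends to zero. Second, Theorem 3 applies on $\mathcal X_\zeta$, and the exact trade-off for an uneven spectrum is open. Third, our adversary has unlimited computing power. Against an efficient adversary, a pseudorandom generator can shorten the key.

## References

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

C. Boutsidis and A. Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. *SIAM J. Matrix Anal. Appl.*, 2013.

C. Canonne, F. Su and S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.

S. Das and A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365, 2025.

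A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory*, 1991.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

C. Heinze-Deml, B. McWilliams and N. Meinshausen. Preserving differential privacy between features in distributed estimation. arXiv preprint, 2017.

K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.

S. Leung-Yan-Cheong and M. Hellman. The Gaussian wire-tap channel. *IEEE Trans. Inf. Theory*, 1978.

O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari and A. Wilson. The Gaussian mixing mechanism. arXiv:2505.24603, 2025.

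O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett and A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

C. Shannon. Communication theory of secrecy systems. *Bell Syst. Tech. J.*, 1949.

O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.

J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. arXiv:1011.1595, 2010.

J. Upadhyay. Randomness efficient fast-Johnson–Lindenstrauss transform with applications in differential privacy and compressed sensing. arXiv:1410.2470, 2014.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

S. Zhou, J. Lafferty and L. Wasserman. Compressed regression. *NIPS*, 2007.

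# Supplementary Information

## Appendix A. Proofs

Matrix inner products are Frobenius inner products. We put $E=\frac m\tau\Pi^\top\Pi-I$, so that $\mathbb E\|E\|_F^2=m\eta^2$.

### A.1 Information rates

**Lemma 8** *The bounds (3) hold.*

**Proof** With a $b$-bit key, $I(\Pi;Z\mid X,Q)\le H(\Pi\mid Q)\le b\log2$.

Now suppose the sketch has $T$ gates. Round the entries of $\Pi$ down to multiples of $T^{-3}$, obtaining $\widetilde\Pi$. There are at most $(2T)^{3T}$ choices of wiring and output nodes. For each choice, the entries of $\Pi$ are polynomials of degree at most $T$ in $2T$ coefficients.

The entries lie in $[-2,2]$. Hence $\widetilde\Pi$ is determined by the signs of the polynomials $\Pi_{jc}-lT^{-3}$ with $|l|\le2T^3$, of which there are at most $5T^5$. Lemma 14 allows at most $(125T^5)^{2T}$ sign patterns. Therefore $H(\widetilde\Pi)\le CT\log T$.

Comparing the conditional law of $Z$ with that of $X\widetilde\Pi+\sigma G$ gives
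$$I(\Pi;Z\mid\widetilde\Pi,X,Q)\le\frac{\mathbb E\|X(\Pi-\widetilde\Pi)\|_F^2}{2\sigma^2}\le\frac{n\tau mT^{-6}}{2\sigma^2}\le1 .$$
The chain rule completes the proof. ∎

### A.2 What the adversary can recover

In §A.2–A.4, $X$ is standard Gaussian and $Z$ is given by (1). Define
$$\Xi=G\Pi^\top,\qquad \bar G=\mathbb E[G\mid Q,X,Z],\qquad \bar\Xi=\mathbb E[\Xi\mid Q,X,Z].$$

**Lemma 9** *If $R_\Pi\le R$, then $\mathbb E\|\bar\Xi\|_F^2\ge n\tau\,[\Psi(\gamma,R)-\eta]$.*

**Proof** Given $Q$ and $X=x$, the density of $Z$ is
$$p(z\mid x)=(2\pi\sigma^2)^{-nm/2}\,\mathbb E\big[e^{-\|z-x\Pi\|_F^2/(2\sigma^2)}\,\big|\,Q\big].$$
Differentiating and applying Bayes' formula, we find that at $(X,Z)$
$$\nabla_z\log p=-\bar G/\sigma,\qquad \nabla_x\log p=\bar\Xi/\sigma. \tag{6}$$
Since $\Pi$ is bounded, these gradients grow at most linearly in $(x,z)$. This justifies differentiating under expectations below.

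Put $q=\mathbb E\|\bar G\|_F^2/(nm)\le1$. The conditional entropy of $Z$ is
$$h(Z\mid X,Q)=\tfrac{nm}2\log(2\pi e\sigma^2)+I(\Pi;Z\mid X,Q).$$
Apply Lemma 13 conditionally on $(X,Q)$, and then Jensen's inequality. By (6),
$$q\ \ge\ \exp\Big(-\frac{2I(\Pi;Z\mid X,Q)}{nm}\Big)\ \ge\ 4^{-R}. \tag{7}$$

Next fix $(Q,\Pi)$ and consider the linear flow
$$\dot X=G\Pi^\top,\qquad \dot G=-X\Pi .$$
It preserves $\|X\|_F^2+\|G\|_F^2$, so it preserves the Gaussian law of $(X,G)$. Along the flow, $\dot Z=G\Pi^\top\Pi-\sigma X\Pi$, and the expectation of $\log p(Z\mid X)$ is constant. Differentiate at time zero, use (6), and average over $(Q,\Pi)$:
$$0=\mathbb E\langle\bar\Xi,\Xi\rangle-\mathbb E\langle\bar G,G\Pi^\top\Pi\rangle+\sigma\,\mathbb E\langle\bar G,X\Pi\rangle. \tag{8}$$

The first expectation equals $\mathbb E\|\bar\Xi\|_F^2$. For the second, $\mathbb E\|GE\|_F^2=nm\eta^2$, so Cauchy–Schwarz gives
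$$\mathbb E\langle\bar G,G\Pi^\top\Pi\rangle=\frac\tau m\big(qnm+\mathbb E\langle\bar G,GE\rangle\big)\ge n\tau(q-\eta).$$
For the third, substitute $X\Pi=Z-\sigma G$. Since $Z$ is among the conditioning variables,
$$\mathbb E\langle\bar G,X\Pi\rangle=\mathbb E\langle G,Z\rangle-\sigma\,\mathbb E\|\bar G\|_F^2=\sigma nm(1-q).$$
Thus (8) yields $\mathbb E\|\bar\Xi\|_F^2\ge n\tau[q-\eta-\gamma(1-q)]$. Now apply (7). ∎

For the next two proofs, let $J$ be an independent uniform column index. Put $a=\|\pi_J\|$, and let $\xi=G\pi_J$ and $\bar\xi$ be the $J$th columns of $\Xi$ and $\bar\Xi$. Then $\bar\xi$ is a function of $(Q,X,J,Z)$, and
$$\mathbb E\langle\xi,\bar\xi\rangle=\mathbb E\|\bar\xi\|^2\ge n[\Psi(\gamma,R)-\eta]. \tag{9}$$

### A.3 Proof of Theorem 1

We may assume $16\mu^4\le n$. Otherwise $\mu^2\zeta\ge1/4$, and the claimed bound is negative for large enough $C$.

**A random change of one column.** Let $u\sim\mathcal N(0,I_n)$ be independent of everything else. Put
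$$h=\frac{\mu^2}{(1+\zeta)^2n},\qquad v=\sigma\sqrt h\,u .$$
We compare two laws of $(X,J,u,Q,Z)$. Under the null law, $Z=X\Pi+\sigma G$. Under the alternative, the design is $X+ve_J^\top$, so
$$Z=X\Pi+\sigma G',\qquad G'=G+\sqrt h\,u\pi_J^\top .$$
Under both laws we use the same function $\bar\xi$ of $(Q,X,J,Z)$, and we set
$$f=\sqrt h\,\langle u,\bar\xi\rangle-\tfrac h2\|\bar\xi\|^2 .$$
Under the null, $u$ is independent of $\bar\xi$, so $\mathbb E e^f=1$. The Donsker–Varadhan inequality gives
$$\mathbb E\,\mathrm{KL}(P_{X+ve_J^\top}\|P_X)\ge\mathbb E_{\rm alt}f. \tag{10}$$

**Evaluating the right side.** Gaussian conditioning gives
$$\mathbb E[u\mid G',Q,\Pi,X,J]=\frac{\sqrt h}{1+ha^2}\,G'\pi_J .$$
Hence $\mathbb E_{\rm alt}f=h\,\mathbb E\psi(G')$, where
$$\psi(G)=\frac{\langle G\pi_J,\bar\xi\rangle}{1+ha^2}-\frac12\|\bar\xi\|^2$$
and $\bar\xi$ is evaluated at $Z=X\Pi+\sigma G$.

Given $(Q,\Pi,X,J)$, the law of $G'$ differs from that of $G$ only in having variance $1+ha^2$ in $n$ orthogonal directions. Its chi-squared divergence from the law of $G$ is
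$$(1-h^2a^4)^{-n/2}-1\le32\mu^4/n .$$
Here we used $nh^2a^4\le16\mu^4/n\le1$. Also $\mathbb E\|\bar\xi\|^4\le\mathbb E\|\xi\|^4\le Cn^2$, so $\mathbb E\psi(G)^2\le Cn^2$. By Cauchy–Schwarz,
$$|\mathbb E\psi(G')-\mathbb E\psi(G)|\le C\mu^2\sqrt n .$$
Replacing $1+ha^2$ by 1 changes $\mathbb E\psi(G)$ by at most $4h\,\mathbb E\|\xi\|^2\le16\mu^2$. Combining these estimates with (9) and (10),
$$\mathbb E\,\mathrm{KL}(P_{X+ve_J^\top}\|P_X)\ \ge\ \frac{hn}2\Big[\Psi(\gamma,R)-\eta-\frac{C\mu^2}{\sqrt n}\Big]. \tag{11}$$

**Reduction to one entry.** Multiplying both designs on the left by an orthogonal matrix rotates both laws of $Z$ by that matrix, so the divergence is unchanged. The law of $X$ is invariant under such rotations, and $X$ is independent of $v$. Thus (11) also holds with $X+ve_J^\top$ replaced by
$$X'=X+\|v\|\,e_1e_J^\top .$$

Let $\mathcal B$ be the event that $\|v\|>\theta$ or that $X$ fails the conclusion of Lemma 10. Then
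$$\mathbb P(\mathcal B)\le e^{-\zeta^2n/2}+\tau^{-2}\le2\tau^{-2}.$$
By (2), this event contributes at most $2h\,\mathbb E[\|u\|^2\mathbf 1_{\mathcal B}]\le Chn/\tau$ to the expectation. Outside $\mathcal B$, the designs are neighbors in $\mathcal X_\zeta$ with the stated range.

Finally, $hn\ge(1-2\zeta)\mu^2$, $\Psi\le1$, and both $1/\tau$ and $1/\sqrt n$ are at most $\zeta$. Some outcome outside $\mathcal B$ therefore satisfies the claimed bound. ∎

### A.4 Proof of Theorem 2

Given $(Q,\Pi,X,J)$, replacing $X$ by $X'$ shifts $G$ by $\mu e_1\pi_J^\top$. The likelihood ratio is $e^\ell$, where
$$\ell=\mu\xi_1-\mu^2a^2/2 .$$
Thus $\mathbb E(e^\ell-e^\epsilon)_+=\mathbb E\,\delta_{\mathcal N}(\epsilon,\mu a)$ and $\mathbb Ee^{2\ell}\le e^{4\mu^2}$.

The adversary can compute
$$\hat a=\min\{2,\|\bar\xi\|/\sqrt n\},\qquad \hat\ell=\mu\bar\xi_1-\mu^2\hat a^2/2 .$$
Using the event $\{\hat\ell>\epsilon\}$ in the definition of $\mathsf H_\epsilon$ gives
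$$\mathbb E\,\mathsf H_\epsilon(P_{X'}\|P_X)\ge\mathbb E\big[(e^\ell-e^\epsilon)\mathbf 1\{\hat\ell>\epsilon\}\big].$$
If $\ell$ and $\hat\ell$ lie on different sides of $\epsilon$, then $|e^\ell-e^\epsilon|\le(e^\ell+e^\epsilon)|\ell-\hat\ell|$. By Cauchy–Schwarz,
$$\mathbb E\,\mathsf H_\epsilon(P_{X'}\|P_X)\ge\mathbb E\,\delta_{\mathcal N}(\epsilon,\mu a)-(e^{2\mu^2}+e^\epsilon)\,\|\ell-\hat\ell\|_{L^2}. \tag{12}$$

Put $D^2=\mathbb E\|\xi-\bar\xi\|^2/n$. By symmetry among the rows, $D^2=\mathbb E(\xi_1-\bar\xi_1)^2$. We have $\mathbb Ea^2=1+\mathbb E\operatorname{tr}(E)/m\le1+\eta$, so (9) gives
$$D^2\le(1+\gamma)(1-4^{-R})+2\eta\le2(1+\gamma)R+2\eta .$$
Given $a$, the vector $\xi$ is $\mathcal N(0,a^2I_n)$. Hence $\|\hat a-a\|_{L^2}\le D+2\sqrt{2/n}$, and
$$\|\ell-\hat\ell\|_{L^2}\le\mu D+2\mu^2\big(D+2\sqrt{2/n}\big).$$
Substituting in (12) proves the theorem. ∎

### A.5 Proof of Theorem 3

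Fix $X,X'\in\mathcal X_\zeta$ with $X'=X+ve_j^\top$ and $\|v\|\le\theta$. The choice of $\alpha$ gives
$$1+\alpha/\gamma\le4^R,\qquad \frac{1-\alpha}{1+\alpha/\gamma}=\max\{\Psi(\gamma,R),0\}. \tag{13}$$

**The public transforms.** Let $\mathcal S$ be the span of $e_j$ and the rows of $X$. With probability at least $1-\nu$,
$$|y^\top(\Pi_1\Pi_1^\top-I)y'|\le\zeta\|y\|\|y'\|\qquad\text{for all }y,y'\in\mathcal S. \tag{14}$$
This follows from Lemma 15 if $\tau'<\tau$, and from orthogonality of $\Pi_1$ if $\tau'=\tau$. Condition on $\Pi_0$ and on a $\Pi_1$ satisfying (14). Put
$$B=X\Pi_1,\qquad \Sigma=\sigma^2I+\frac\alpha mBB^\top,\qquad M=\sqrt{1-\alpha}\,X\Pi_0,$$
and define $B',\Sigma',M'$ from $X'$ in the same way.

By (14), $BB^\top\succeq(1-\zeta)XX^\top$ and $\|B\|_F^2\le(1+\zeta)^3n\tau$. Using (13) and concavity of the logarithm,
$$\Sigma\succeq(1-\zeta)^3\sigma^2(1+\alpha/\gamma)I,\qquad \tfrac m2\log\det(\Sigma/\sigma^2)\le nm\big(R\log2+\tfrac32\zeta\big). \tag{15}$$
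The same bounds hold for $\Sigma'$, since the rows of $X'$ lie in $\mathcal S$.

**Replacing the message by a Gaussian one.** Each row of $\Pi_1\Gamma_\kappa$ has squared norm distributed as $\chi_m^2/m$. If all these squared norms are at most 3, Cauchy–Schwarz shows that all rows of $\Pi$ have norm at most 2. The replacement in Step 4 therefore occurs with probability at most $\tau e^{-m/4}\le\nu$.

Without that replacement, $Z=M+\sqrt\alpha B\Gamma_\kappa+\sigma G$. Since $5\log2>3$, the bound (15) verifies the hypothesis of Lemma 11. Its error is at most $3e^{-\zeta^2nm/8}\le3\nu$.

Write $N(M,\Sigma)$ for the matrix Gaussian law with mean $M$ and independent columns of covariance $\Sigma$. We have shown that the law of $(U,V,Z)$ is within total variation $4\nu$ of the product of the law of $(U,V)$ and $N(M,\Sigma)$. The same holds for $X'$.

**Comparing the Gaussians.** The rows of $\Pi_0$ have unit norm. By (13) and (15), the squared Mahalanobis distance between $N(M',\Sigma')$ and $N(M,\Sigma')$ is
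$$(1-\alpha)\,v^\top\Sigma'^{-1}v\le\mu_1^2 .$$

The rows of $\Pi_1$ also have unit norm, so
$$\Sigma'-\Sigma=\frac\alpha m(vy^\top+yv^\top),\qquad y=X\Pi_1\Pi_1^\top e_j+v/2 .$$
By (14) and Assumption 1,
$$\|(XX^\top)^{-1/2}y\|\le\zeta+\frac{\|x_j\|+\theta/2}{d_{\min}(X)}\le1.3\,\zeta .$$
We have $\|\Sigma^{-1/2}v\|\le\mu$ and $\Sigma\succeq\frac\alpha m(1-\zeta)XX^\top$. Consequently
$$\sqrt m\,\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_F\le\frac{2.6\sqrt\alpha\,\mu\zeta}{\sqrt{1-\zeta}}\le4\mu\zeta .$$
Lemma 12 with $\omega=4\mu\zeta$ now gives, for every event $A$,
$$N(M',\Sigma')(A)\le e^\epsilon N(M,\Sigma')(A)+\delta_{\mathcal N}(\epsilon,\mu_1)\le e^{\epsilon+\epsilon_1}N(M,\Sigma)(A)+e^\epsilon\nu+\delta_{\mathcal N}(\epsilon,\mu_1).$$
Returning to the actual messages adds $4\nu(1+e^{\epsilon+\epsilon_1})$, and failure of (14) adds $\nu$. This proves the privacy bound.

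**Defect and size.** The matrix $\Pi_0$ has $E=0$, so the replacement in Step 4 cannot increase the defect. Without it,
$$E=\alpha\Big(\frac m{\tau'}\Gamma_\kappa^\top\Gamma_\kappa-I\Big)+\sqrt{\alpha(1-\alpha)}\,(F+F^\top),\qquad F=\frac m\tau\Pi_0^\top\Pi_1\Gamma_\kappa .$$
The first bracket has expected squared Frobenius norm $m(m+1)/\tau'$. Also
$$\mathbb E\|F\|_F^2\le\frac{m^2}{\tau^2}\|\Pi_0\|_F^2\|\Pi_1\|_2^2=\frac{m^2}{\tau'} .$$
Hence $\eta\le3\sqrt{m/\tau'}\le3(\zeta+\sqrt{m/\tau})$. Applying $\Pi$ takes two fast Hadamard transforms and one multiplication by a $\tau'\times m$ matrix. ∎

### A.6 Proof of Theorem 4

**Necessity.** For $x>0$, direct integration gives
$$x\log x-x+1=\int_0^\infty\big[(x-e^\epsilon)_++e^{-\epsilon}(1-e^\epsilon x)_+\big]\,d\epsilon .$$
Applying this to a likelihood ratio yields the standard identity
$$\mathrm{KL}(P'\|P)=\int_0^\infty\big[\mathsf H_\epsilon(P'\|P)+e^{-\epsilon}\mathsf H_\epsilon(P\|P')\big]\,d\epsilon .$$
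The divergence between neighbors in $\mathcal X_\zeta$ is therefore at most $\int_0^\infty(1+e^{-\epsilon})\delta(\epsilon)\,d\epsilon$.

By (2), $\delta(\epsilon)$ is dominated by the fixed integrable function $\delta_{\mathcal N}(\epsilon,2\mu)$. The reverse Fatou lemma bounds the limit superior of this integral by
$$\int_0^\infty(1+e^{-\epsilon})\,\delta_{\mathcal N}(\epsilon,\mu_0)\,d\epsilon=\mu_0^2/2 .$$
Theorem 1 and (3) now give (4).

**Sufficiency.** Use Algorithm 1 with $\nu=\max\{\zeta,\tau e^{-m/4}\}$. The hypotheses of Theorem 3 eventually hold. The quantities $\nu$, $\epsilon_1$ and $\eta$ tend to zero, and $b/(nm)\to R$. By (4), $\limsup\mu_1\le\mu_0$. The claim follows because
$$\delta(\epsilon)\le\delta(\epsilon+\epsilon_1)+e^\epsilon(e^{\epsilon_1}-1).\qquad∎$$

### A.7 Proofs for §5

**Proof of Corollary 5** Publishing the SRHT gives the upper bound.

For the lower bound, let $\tau_0$ be the smaller of $\tau$ and the power of two in $[m\sqrt n,2m\sqrt n)$. The first $\tau_0$ rows of the SRHT form a sketch with unit rows and a key of $\tau_0+m\log_2\tau$ bits.

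Two distinct random Walsh columns agree on these rows with probability at most $1/\tau_0$, and are otherwise orthogonal on them. Thus the smaller sketch has $\eta^2\le m/\tau_0\le n^{-1/2}$ if $\tau_0<\tau$. It has $\eta=0$ if $\tau_0=\tau$.

Put $L=\log(n\tau)$, $s=\theta/L$ and $\theta'=\theta(1-6/\sqrt L)$. Let $X$ have independent $\mathcal N(0,s^2)$ entries in its first $\tau_0$ columns and zeros elsewhere. Obtain $X'$ by adding $\theta'$ to the first entry of a uniformly chosen one of those columns. With probability tending to one, all entries of $X$ have magnitude at most $3s\sqrt L$. The entries of both designs then lie in an interval of length $\theta$.

Divide the message by $s$ and apply Theorem 2 to the smaller sketch. With $\mu=\theta/\sigma$, its noise-to-signal ratio is $\gamma=mL^2/(\mu^2\tau_0)$. Its key rate $R$ satisfies
$$R\le\frac2{\sqrt n}+\frac{\log_2\tau}n\to0,\qquad \gamma R\le\frac{L^2(1+\log_2\tau)}{\mu^2n}\to0 .$$
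Since $\theta'/\sigma\to\mu$, the lower bound follows. ∎

**Proof of Corollary 6** By (3), $R_\Pi\to0$. The right side of Theorem 2, with $R=R_\Pi$, therefore tends to $\delta_{\mathcal N}(\epsilon,\mu)$. By Lemma 10, its two designs lie in $\mathcal X_\zeta$ with probability tending to one. Since $\mathsf H_\epsilon\le1$, the remaining event contributes $o(1)$. ∎

**Proof of Proposition 7** Take $\|Y\|=1$. Given its projection, $Z_l$ has independent $\mathcal N(0,S)$ rows, where $S=\frac\tau m((1+\gamma)I+E)$. A second moment calculation gives
$$\mathbb E\big\|(Z_lZ_l^\top-\operatorname{tr}(S)I)Y\big\|^2=(n+1)\,\mathbb E\|S\|_F^2\le\frac{n+1}m\,\tau^2(1+\gamma+\eta)^2 .$$
Also $\operatorname{tr}(S)/\tau\to1+\bar\gamma$ in probability. Since $n/\tau\to0$, we have $\|X_kX_k^\top/\tau-I\|_2\to0$ in probability.

Let $A_k$ be the matrix inverted in $\widehat\beta_k$, and put $c=K+\bar\lambda+(K-1)\bar\gamma$. Then $\|(A_k-c\tau I)Y\|=o_P(\tau)$. Moreover $A_k\succeq\frac\tau2I$ with probability tending to one. Hence $\|A_k^{-1}Y-Y/(c\tau)\|=o_P(1/\tau)$. The same argument applies to $\beta_k^*$, so
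$$\widehat\beta_k=\frac{X_k^\top Y}{c\tau}+o_P(\tau^{-1/2}),\qquad \beta_k^*=\frac{X_k^\top Y}{(K+\bar\lambda)\tau}+o_P(\tau^{-1/2}).$$
As $\|X_k^\top Y\|/\sqrt\tau\to1$, the relative error tends to $1-(K+\bar\lambda)/c$. ∎

## Appendix B. Supporting results

**Lemma 10 (Gaussian designs)** *Under Assumption 1, a standard Gaussian $X$ has the following properties with probability at least $1-\tau^{-2}$. All its entries have magnitude at most $3\sqrt{\log\tau}$, and $X$ and all its neighbors lie in $\mathcal X_\zeta$.*

**Proof** We use the standard bounds (Vershynin, 2010, Proposition 5.34 and Corollary 5.35)
$$\mathbb P(\|x_j\|>\sqrt n+t)\le e^{-t^2/2},\qquad \mathbb P(d_{\min}<\sqrt\tau-\sqrt n-t)\le2e^{-t^2/2}.$$
Take $t=\zeta\sqrt n/2$ in the first and $t=\zeta\sqrt\tau/2$ in the second. A union bound that includes the entry condition gives failure probability at most
$$\tau^{-7/2}+2\tau^{-9/2}+\tau^{-5/2}\le\tau^{-2},$$
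since Assumption 1 forces $\tau\ge576$.

Passing to a neighbor changes a column norm or singular value by at most $\theta\le\zeta\sqrt n/6$. Together with $\sqrt n\le\zeta\sqrt\tau/6$, this proves the claim. ∎

**Lemma 11 (Soft covering, after Hayashi (2006))** *Let $A_1,\dots,A_{2^b}$ be pairwise independent $n\times m$ matrices, all functions of a random variable $O$. Suppose each has independent $\mathcal N(0,S)$ columns. Put $\Sigma=S+\sigma^2I$, let $0<\zeta\le1$, and assume*
$$b\log2\ge\tfrac m2\log\det(\Sigma/\sigma^2)+\tfrac32\zeta nm .$$
*For an independent uniform $\kappa$, the law of $(O,A_\kappa+\sigma G)$ is within total variation $3e^{-\zeta^2nm/8}$ of the product of the law of $O$ and $N(0,\Sigma)$.*

**Proof** Let $\Lambda_k$ be the density of $A_k+\sigma G$ given $O$, relative to $N(0,\Sigma)$. Then $\mathbb E\Lambda_k(y)=1$ for every $y$. For an independent $Y\sim N(0,\Sigma)$, the distance equals
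$$\tfrac12\,\mathbb E\Big|2^{-b}\sum_k\Lambda_k(Y)-1\Big| .$$
Put $t=\frac m2\log\det(\Sigma/\sigma^2)+\zeta nm$. Split each summand according to whether it exceeds $e^t$, and center both parts given $Y$.

By pairwise independence, the bounded parts contribute at most $\frac12(2^{-b}e^t)^{1/2}\le\frac12e^{-\zeta nm/4}$. The other parts contribute at most
$$\mathbb E\big[\Lambda_1(Y)\mathbf 1\{\Lambda_1(Y)>e^t\}\big]=\mathbb P\big(\log\Lambda_1(Y_1)>t\big),\qquad Y_1=A_1+\sigma G .$$
Now
$$\log\Lambda_1(Y_1)=\tfrac m2\log\det(\Sigma/\sigma^2)+\tfrac12\|\Sigma^{-1/2}Y_1\|_F^2-\tfrac12\|G\|_F^2 .$$
Both squared norms are $\chi^2_{nm}$ variables. Exceeding $t$ requires the first to exceed $(1+\zeta)nm$ or the second to fall below $(1-\zeta)nm$. Each event has probability at most $e^{-\zeta^2nm/8}$. ∎

**Lemma 12 (Changing the covariance)** *If $\sqrt m\,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\omega$ with $0<\omega\le1/2$, then for every event $A$ and $0<\nu<1$,*
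$$N(M,\Sigma')(A)\le e^{2\omega\log(2/\nu)}N(M,\Sigma)(A)+\nu .$$

**Proof** List the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$, each repeated $m$ times, as $s_l$. Then $\sum_ls_l^2\le\omega^2$. Under $N(M,\Sigma')$, the log-likelihood ratio is
$$\ell=\tfrac12\sum_l\big[s_lg_l^2-\log(1+s_l)\big],$$
with independent standard normal $g_l$. Put $w=1/(2\omega)\ge1$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathbb Ee^{w\ell}=\prod_l(1+s_l)^{-w/2}(1-ws_l)^{-1/2}\le e^{w^2\omega^2}\le2 .$$
Markov's inequality gives $\mathbb P(\ell>2\omega\log(2/\nu))\le\nu$. ∎

The last three results are quoted from the literature.

**Lemma 13 (Stam's inequality; see Dembo et al. (1991))** *A smooth positive density $p$ on $\mathbb R^N$ with finite second moment and differential entropy $h(p)$ satisfies*
$$\int\|\nabla\log p\|^2\,p\ \ge\ 2\pi eN\,e^{-2h(p)/N}.$$

**Lemma 14 (Sign patterns, after Warren and Pollack–Roy; Matoušek (2002), Theorem 6.2.1)** *For $r\ge N\ge2$, any $r$ real polynomials of degree at most $d$ in $N$ variables realize at most $(50dr/N)^N$ sign patterns in $\{-,0,+\}^r$.*

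**Lemma 15 (SRHT embedding; Tropp (2010), Boutsidis and Gittens (2013))** *Let $W\in\mathbb R^{\tau\times r}$ have orthonormal columns, and let $0<\zeta\le1/4$ and $0<\nu<1$. If $\Pi_1\in\mathbb R^{\tau\times\tau'}$ is an SRHT with*
$$C\zeta^{-2}\big(r+\log(3\tau/\nu)\big)\log(3r/\nu)\le\tau'\le\tau,$$
*then $\|W^\top\Pi_1\Pi_1^\top W-I\|_2\le\zeta$ with probability at least $1-\nu$.*
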